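# A Uniform Product Inequality and Multiplier Rules for Generic Families of Non-Regular Multiobjective Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiobjective problems whose smooth inequality constraints $g(u,x)\leqq0$ depend on $s$ parameters $u$. We prove that, after almost any polynomial of degree at most $s$ in $x$ is added to $g$, the modulus of linear independence of the constraints is bounded below on compact sets by $c\,|x-z_1(u)|\cdots|x-z_s(u)|$, with $c>0$ independent of $u$. This holds for any number of variables and constraints. Neither the number of factors nor the degree can be lowered in general. In such families, every weakly efficient solution for any $C^1$ objectives lies within distance $r$ of an exact Karush-Kuhn-Tucker point of a problem relaxed by $O(r^{s+1})$, with multipliers $O(r^{-s})$, uniformly on compact sets. The condition characterizes weak efficiency when the relaxed problems are KKT-pseudoinvex. If the $p$ objectives are also smooth and generic, every continuous selection of solutions of the $\varepsilon$-constraint problems over a compact convex parameter set is Hölder continuous with exponent $1/(s+p)$. No constraint qualification is assumed.

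*Keywords:* Non-regular problems, constraint qualifications, optimality conditions, genericity, Hölder stability

*Mathematics Subject Classification:* 90C29, 90C46, 90C31, 58K05

## 1. Introduction

A model with several objectives usually contains data, such as budgets or tolerances, that the decision maker varies. As they vary, parts of the feasible set appear, merge and disappear, and at those moments the constraint qualifications fail. Perturbing the model displaces these events but does not remove them.

We therefore consider the family of problems

$$\begin{array}{ll}\text{Min}& f(u,x)=(f_1(u,x),\dots,f_p(u,x)),\\ \text{s.t.}& x\in A(u)=\{x\in\mathbb R^n: g_i(u,x)\le0,\ i=1,\dots,m\},\end{array}\tag{MOP$_u$}$$

where $u\in\mathbb R^s$ and $s\ge0$. The map $g$ is smooth, meaning $C^\infty$, and $f$ is $C^1$ in $x$ unless more is stated. Primes and gradients refer to $x$, and multipliers are row vectors. Norms are Euclidean and $B(x,r)$ is a closed ball.

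One approach to non-regular problems is the 2-regularity of Izmailov [12], developed further in [3]. Hernández-Jiménez, Rojas-Medar, Osuna-Gómez and Rufián-Lizana [11] used it to obtain a generalized Karush-Kuhn-Tucker (KKT) condition for weakly efficient solutions, and they identified the generalized convexity that makes it sufficient. Their stationarity equations amount to

$$\nu f'(x^*)+(\lambda+\mu/t)\,g'(x^*+th)\longrightarrow0\quad(t\to0^+),\qquad \nu\ne0 .$$

So the missing multiplier is recovered at distance $t$ from the solution, where it has size $1/t$. The rule requires a 2-regular direction $h$ with $f'(x^*)h\leqq0$, and there may be none.

Sequential conditions [2] require no regularity, but they do not bound the multipliers. Benko and Mehlitz [4] graded such conditions by an order and related order two to 2-regularity. For polynomial data there are explicit error bounds [16], whose exponents deteriorate exponentially with the number of variables. This leaves the question of how degenerate the constraints of a typical model can be, and which multiplier rule covers all its members.

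For $s=0$, Spingarn and Rockafellar [20] showed that almost every right-hand side gives regular constraints. Jongen, Jonker and Twilt [13] classified the generic degeneracies for $s=1$. Hamada, Hayano and Teramoto [10] determined which classical constraint qualifications hold for $s\le4$, using lists of normal forms. Sufficiency of jets [15], which underlies Wan's work on Pareto optima [22], concerns one point of one problem. Yomdin's quantitative Sard theorem [23] shows that few values are nearly critical, whereas we need an estimate at every parameter value.

In this paper we obtain such an estimate for all $s$, without any classification. Let $\sigma$ be the least singular value of the $m\times(n+m)$ matrix $[\,g'\mid\operatorname{diag}g\,]$. Our main result is that a generic family satisfies

$$\sigma(g(u,\cdot);x)\ \ge\ c\prod_{j=1}^s|x-z_j(u)|$$

on compact sets, for suitable points $z_j(u)$ and one constant $c>0$. Thus the constraints degenerate no faster than a monic polynomial of degree $s$ in one variable vanishes. Uniformity in $u$ is the essential point, and it does not follow from the same estimate for each member separately (Example 6.6). It yields a uniform multiplier rule and Hölder estimates between arbitrary pairs of parameters.

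Two known ideas enter the proof. Interpolation is used to handle colliding points, as in [9] and, with Kergin's operator, in [1, 7]. Tangent vectors to a set of degenerate maps are constrained by differentiating along arcs, in the spirit of Teissier [21]. We apply the second idea to $s+1$ arcs at once, while the map itself varies.

Section 2 collects definitions and tools, and Section 3 proves the product inequality. Section 4 derives the multiplier rule, and Section 5 gives examples. Section 6 treats sufficiency and stability. Conclusions are in Section 7.

## 2. Optimality conditions for regular problems and auxiliary results

For vectors, $a<b$ and $a\leqq b$ are understood componentwise. For $\varepsilon\ge0$, the *relaxed problem* (MOP$_{u,\varepsilon}$) has the constraints $g_i(u,x)\le\varepsilon$. We omit $u$ when it is fixed.

**Definition 2.1.** A feasible point $x^*$ is *weakly efficient* if no feasible $x$ satisfies $f(x)<f(x^*)$.

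**Definition 2.2.** A feasible point $\bar x$ of (MOP$_{u,\varepsilon}$) is a *vector KKT point* (VKKTP) if there are $\nu\geqq0$ and $\lambda\geqq0$ with

$$\sum_j\nu_j=1,\qquad \nu f'(\bar x)+\lambda g'(\bar x)=0,\qquad \lambda_i(g_i(\bar x)-\varepsilon)=0\quad(i=1,\dots,m).\tag{1}$$

**Definition 2.3.** A problem is *KKT-pseudoinvex* if, for all feasible $x,\bar x$ with $f(x)<f(\bar x)$, there is $\eta\in\mathbb R^n$ such that $f'(\bar x)\eta<0$ and $\nabla g_i(\bar x)\eta\le0$ for every constraint active at $\bar x$.

Convex problems have this property, with $\eta=x-\bar x$.

**Theorem 2.4 ([18]).** *A problem is KKT-pseudoinvex if and only if all its VKKTPs are weakly efficient.*

For a $C^1$ map $F:\mathbb R^n\to\mathbb R^m$, put

$$\sigma(F;x)=\min_{|\lambda|=1}\Big(|\lambda F'(x)|^2+\sum_i\lambda_i^2F_i(x)^2\Big)^{1/2}.$$

The underlying quadratic form is familiar from multiplier estimates [8]. We have $\sigma(F;x)>0$ exactly when the gradients $\nabla F_i(x)$ with $F_i(x)=0$ are linearly independent. In that case we call $x$ *regular*. By the Fritz John theorem, a regular weakly efficient point is a VKKTP.

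Let $\mathcal P_d$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most $d$.

**Theorem 2.5 (Kergin interpolation [14, 17]).** *For nodes $Y=(y_0,\dots,y_d)$ in $\mathbb R^n$ and $F\in C^d$, let*

$$K_YF(x)=\sum_{l=0}^d\int_{\Delta_l}F^{(l)}\Big(y_0+\sum_{i=1}^l\theta_i(y_i-y_0)\Big)[x-y_0,\dots,x-y_{l-1}]\,d\theta,$$

*where $\Delta_l=\{\theta\in\mathbb R^l_+:\sum\theta_i\le1\}$ and the term $l=0$ is $F(y_0)$. Then $K_Y$ is a linear projection onto $\mathcal P_d$. The maps $K_YF$ and $F$ have the same value at each node and the same first derivative at each repeated node.*

The formula shows that $K_YF$ is smooth in $Y$ when $F$ is smooth, including where nodes coincide. For nodes in a ball $\Omega$, it also bounds $K_YF$ by a constant times $\|F\|_{C^d(\Omega)}$.

We use Sard's theorem and the following standard facts [5, 6]:

- Sets defined by first-order formulas from semialgebraic data are semialgebraic.
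- Semialgebraic functions are continuous on the cells of a suitable cylindrical decomposition.
- Every semialgebraic set is a finite union of smooth submanifolds, each semialgebraically diffeomorphic to an open cube. Taking its closure does not increase its dimension.
- A semialgebraic family of nonempty sets has a semialgebraic selection.

## 3. Description of the non-regular points of a generic family

Write $\mathcal P=\mathcal P_{2s+1}$ and $\mathcal X=(\mathbb R^n)^{s+1}$. For $X=(x_0,\dots,x_s)\in\mathcal X$, put

$$w_j(X)=\prod_{i\ne j}|x_i-x_j|,\qquad H_X=K_{(x_0,x_0,\dots,x_s,x_s)} .$$

Empty products equal $1$. By Theorem 2.5, $H_XF\in\mathcal P$ and $\sigma(H_XF;x_j)=\sigma(F;x_j)$. Define

$$\mathcal B_t=\{(X,b)\in\mathcal X\times\mathcal P:\ \sigma(b;x_j)<t\,w_j(X),\ j=0,\dots,s\},\qquad \mathcal B=\bigcap_{t>0}\operatorname{cl}\mathcal B_t .$$

The set $\mathcal B$ is closed and semialgebraic. The nodes of an element of $\mathcal B_t$ are distinct, but those of an element of $\mathcal B$ may coincide.

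**Definition 3.1.** A smooth family $g:\mathbb R^s\times\mathbb R^n\to\mathbb R^m$ is *in general position* if $(X,H_Xg(u,\cdot))\notin\mathcal B$ for all $u$ and $X$.

The main result of the paper is the following.

**Theorem 3.2.** *Let $g:\mathbb R^s\times\mathbb R^n\to\mathbb R^m$ be smooth.*

*(a) For Lebesgue almost every $a\in\mathcal P_s$, the family $g(u,x)+a(x)$ is in general position.*

*(b) Suppose that $g$ is in general position. Let $U\subset\mathbb R^s$ be compact and let $\Omega\subset\mathbb R^n$ be a closed ball. There is $c>0$ such that every $F=g(u,\cdot)$, $u\in U$, has the following two properties. For any distinct $x_0,\dots,x_s\in\Omega$,*

$$\max_j\frac{\sigma(F;x_j)}{w_j(X)}\ge c.\tag{2}$$

*Moreover, there are $z_1,\dots,z_s\in\Omega$, depending on $F$ and not necessarily distinct, such that*

$$\sigma(F;x)\ge c\prod_{j=1}^s|x-z_j|\qquad\text{for all }x\in\Omega.\tag{3}$$

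*There is also $\eta>0$ such that both properties hold, with the same $c$, for every $F\in C^{2s+1}$ within $C^{2s+1}(\Omega)$-distance $\eta$ of some $g(u,\cdot)$, $u\in U$.*

In particular, the families satisfying (3) uniformly on $U\times\Omega$ contain an open dense set for the compact-open $C^\infty$ topology. By Fubini's theorem, (a) also holds with $\mathcal P_d$ in place of $\mathcal P_s$, for any $d\ge s$.

We need two preliminary results. The first is a form of Puiseux's theorem with parameters (compare [19]).

**Lemma 3.3.** *Let $O\subset\mathbb R^d$ be an open cube and let $\beta:O\times(0,1)\to\mathbb R$ be semialgebraic. For every $\xi$ outside a semialgebraic set of dimension less than $d$, the function $\beta(\cdot,t)$ is differentiable at $\xi$ for small $t$, and*

$$|\nabla_\xi\beta(\xi,t)|=O(|\beta(\xi,t)|)\qquad(t\to0^+).$$

**Proof.** The points where the conclusion fails form a semialgebraic set. So it suffices to find, in each open ball $O'\subset O$, a point where it holds. By cell decomposition we may shrink $O'$ so that $\beta$ is continuous on $O'\times(0,t_0)$ for some $t_0>0$.

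There is a nonzero square-free polynomial $R(\xi,t,y)$ vanishing on the graph of $\beta$, and it has positive degree in $y$. Write the product of its leading coefficient and its discriminant, both taken with respect to $y$, as $t^eD(\xi,t)$ with $D(\cdot,0)\not\equiv0$. Choose $\xi_0\in O'$ with $D(\xi_0,0)\ne0$.

Over the product of a small complex polydisc about $\xi_0$ and a small punctured disc, the roots of $R$ form an unbranched finite covering. After a substitution $t=\tau^q$, they become single-valued holomorphic functions with at most a pole along $\tau=0$. By continuity, $\beta$ agrees with one of them.

Hence, near $(\xi_0,0)$, either $\beta\equiv0$ or $\beta(\xi,\tau^q)=\tau^l h(\xi,\tau)$, where $l\in\mathbb Z$, $h$ is holomorphic and $h(\cdot,0)\not\equiv0$. In the first case the conclusion holds at $\xi_0$. In the second it holds at any nearby real $\xi$ with $h(\xi,0)\ne0$. □

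**Proposition 3.4.** *The set $\mathcal B$ is a finite union of smooth submanifolds $M$ with the following property. For each $(X,b)\in M$ there are a subspace $N\subset\mathcal P$ of codimension $s+1$ and a sequence $X^l\to X$ such that:*

*(i) every vector $(\dot X,\dot b)$ tangent to $M$ at $(X,b)$ has $\dot b\in N$;*

*(ii) if $q^l\in\mathcal P$ vanishes at the nodes of $X^l$ and $q^l\to q$, then $q\in N$;*

*(iii) $N+\mathcal P_s=\mathcal P$.*

**Proof.** We use induction on the dimension of a semialgebraic subset of $\mathcal B$. It is enough to consider a submanifold $\gamma(O)\subset\mathcal B$, where $\gamma$ is a semialgebraic diffeomorphism defined on an open cube $O\subset\mathbb R^d$, and to prove the property outside a closed semialgebraic subset of smaller dimension.

Since $\gamma(\xi)\in\operatorname{cl}\mathcal B_t$, there is a semialgebraic selection

$$(X(\xi,t),b(\xi,t))\in\mathcal B_t,\qquad |(X(\xi,t),b(\xi,t))-\gamma(\xi)|<t .$$

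Apply Lemma 3.3 to the coordinates of $(X(\xi,t),b(\xi,t))-\gamma(\xi)$. Apply it also to the functions $\beta_{ij}(\xi,t)$ obtained by evaluating the $i$th component of $b(\xi,t)$ at $x_j(\xi,t)$. Remove from $O$ the closures of the exceptional sets, and fix a remaining point $\xi$.

For each $t$, choose a unit vector $\lambda^j$ attaining $\sigma(b;x_j)$, and let

$$N_t=\{q\in\mathcal P:\ \lambda^jq(x_j)=0,\ j=0,\dots,s\}.$$

Consider the polynomial maps

$$q_j(x)=(\lambda^j)^{\mathsf T}\prod_{i\ne j}\Big\langle x-x_i,\frac{x_j-x_i}{|x_j-x_i|}\Big\rangle .$$

They stay bounded in $\mathcal P$ as $t\to0$. They satisfy $q_j(x_i)=0$ for $i\ne j$, and $\lambda^jq_j(x_j)=w_j>0$. Thus $N_t$ has codimension $s+1$. By compactness of the Grassmannian, there is a sequence $t_l\to0$ along which $N_{t_l}$ converges to a subspace $N$ of the same codimension. Put $X^l=X(\xi,t_l)$.

Property (ii) holds because $q^l\in N_{t_l}$. For (iii), let $q\in\mathcal P$ and $X=\lim X^l$. The map $q-K_{X^l}q$ vanishes at the nodes of $X^l$, so $q-K_Xq\in N$ by (ii). Since $K_Xq\in\mathcal P_s$, (iii) follows.

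For (i), fix $v\in\mathbb R^d$. Let a dot denote differentiation with respect to $\xi$ in the direction $v$, with $t$ fixed. Lemma 3.3 gives

$$(\dot X,\dot b)=\gamma'(\xi)v+O(t),\qquad \dot\beta_{ij}=O(|\beta_{ij}|).$$

By the chain rule, $\dot\beta_{ij}=\dot b_i(x_j)+\nabla b_i(x_j)\dot x_j$. Multiplying by $\lambda^j_i$ and summing over $i$, we obtain

$$\lambda^j\dot b(x_j)=\sum_i\lambda^j_i\dot\beta_{ij}-\lambda^jb'(x_j)\dot x_j=O(\sigma(b;x_j))=O(t\,w_j).$$

Consequently, the element

$$\dot b-\sum_j\frac{\lambda^j\dot b(x_j)}{w_j}\,q_j$$

of $N_t$ differs from $\dot b$ by $O(t)$. Letting $t=t_l\to0$, we find that the $\mathcal P$-component of $\gamma'(\xi)v$ belongs to $N$. □

**Proof of Theorem 3.2.** (a) Since $H_Xa=a$ for $a\in\mathcal P_s$, we consider the smooth map

$$\Psi:\mathbb R^s\times\mathcal X\times\mathcal P_s\to\mathcal X\times\mathcal P,\qquad \Psi(u,X,a)=(X,H_Xg(u,\cdot)+a).$$

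Let $M$ be one of the manifolds of Proposition 3.4. Put $S=\Psi^{-1}(M)$, and let $\pi$ be the projection onto $\mathcal P_s$. We must show that $\pi(S)$ has measure zero.

For $\zeta=(u,X,a)\in S$, let $V_\zeta$ be the inverse image of $T_{\Psi(\zeta)}M$ under $D\Psi(\zeta)$. We claim that

$$\pi(V_\zeta)\ne\mathcal P_s.\tag{4}$$

Take $N$ and $X^l$ associated with $\Psi(\zeta)$, and put $F=g(u,\cdot)$. At every tuple $Y\in\mathcal X$, both $H_YF-F$ and its derivative vanish at the nodes. Differentiating the identity $(H_YF-F)(y_j)=0$ with respect to $Y$ therefore shows that the polynomial $D_Y(H_YF)\dot X$ vanishes at those nodes, for any $\dot X$. Taking $Y=X^l$ and using (ii), we get $D_X(H_XF)\dot X\in N$.

If $(\dot u,\dot X,\dot a)\in V_\zeta$, property (i) now gives

$$\dot a\in N+E,\qquad E=\{H_X(D_ug(u,\cdot)v):v\in\mathbb R^s\}.$$

We have $\dim E\le s$ and $\operatorname{codim}N=s+1$, so $N+E\ne\mathcal P$. By (iii), $N+E$ cannot contain $\mathcal P_s$. This proves (4).

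Let $S_d=\{\zeta\in S:\dim V_\zeta=d\}$ and $\zeta_0\in S_d$. Near $\Psi(\zeta_0)$, the manifold $M$ is the zero set of a submersion $\chi$. Near $\zeta_0$, the set $S$ is then the zero set of $\chi\circ\Psi$, and $V_\zeta=\ker D(\chi\circ\Psi)(\zeta)$ for $\zeta\in S$.

Choose a maximal set of components of $\chi\circ\Psi$ with independent differentials at $\zeta_0$. Near $\zeta_0$ they define a $d$-dimensional manifold $W$ containing $S$. At points of $S_d\cap W$ we have $V_\zeta\subset T_\zeta W$, and equality holds by dimension. By (4), these are critical points of $\pi|_W$, so their image has measure zero by Sard's theorem. Countably many such manifolds $W$ cover each $S_d$, and (a) follows.

(b) The set $\{(X,H_Xg(u,\cdot)):u\in U,\ X\in\Omega^{s+1}\}$ is compact and disjoint from $\mathcal B$. The sets $\operatorname{cl}\mathcal B_t$ are nested, so it has positive distance from $\operatorname{cl}\mathcal B_c$ for some $c>0$. Hence $(X,H_XF)\notin\mathcal B_c$ for all $X\in\Omega^{s+1}$ whenever $F$ is within a suitable distance $\eta$ of a member of the family. This is (2).

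If $s=0$, (3) is the same statement. For $s\ge1$ we use weighted Fekete points. Fix $\tau>0$ and put $\sigma_\tau=\sigma(F;\cdot)+\tau$. Choose $z_1,\dots,z_s\in\Omega$ maximizing

$$\prod_{i<j}|z_i-z_j|\Big/\prod_j\sigma_\tau(z_j).$$

These points are distinct. Let $x\in\Omega$ differ from all of them. Replacing $z_j$ by $x$ cannot increase the maximum. After division by $|x-z_j|$, this gives

$$\frac{\sigma_\tau(z_j)}{|x-z_j|\prod_{i\ne j}|z_i-z_j|}\le\frac{\sigma_\tau(x)}{\prod_i|x-z_i|}\qquad(j=1,\dots,s).$$

By (2) applied to $(x,z_1,\dots,z_s)$, the right-hand side is at least $c$. Thus $\sigma_\tau(x)\ge c\prod_j|x-z_j|$ throughout $\Omega$. Letting $\tau\to0$ along a sequence for which the points $z_j$ converge proves (3). □

**Remark 3.5.** Inequality (3) leaves at most $s$ non-regular points in each member of the family. At any other point $x^*\in\Omega$ different from the $z_j$, multipliers satisfying (1) with $\varepsilon=0$ obey

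$$|\lambda|\le \frac{\max_j|\nabla f_j(x^*)|}{c\prod_j|x^*-z_j|}.$$

The points $z_j$ also record near failures of regularity. For $g=x^2+u$ on $\mathbb R$, a constant independent of $u$ forces $z_1$ to be close to $0$ when $u$ is small, although all points are regular for $u\ne0$.

## 4. Necessary optimality conditions for non-regular multiobjective problems

In this section $g$ is in general position, $U$ is compact and $\Omega$ is a closed ball. Let $\Omega'$ be the concentric ball whose radius is larger by $1$. Take $c$ and $Z(u)=\{z_1,\dots,z_s\}$ from (3) on $\Omega'$, and set

$$c_1=\frac{c}{\sqrt m+2},\qquad \varphi_u(x)=\max\{0,g_1(u,x),\dots,g_m(u,x)\}.$$

**Lemma 4.1.** *Let $u\in U$, $0<\delta\le1$ and $B(x,\delta)\subset\Omega'$. Suppose that $|x-z|\ge2\delta$ for all $z\in Z(u)$ and that $\varphi_u(x)<c_1\delta^{s+1}$. Then there is a regular point $x'\in A(u)$ with*

$$|x'-x|\le\frac{\varphi_u(x)}{c_1\delta^s}<\delta .$$

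**Proof.** Put $\kappa=c_1\delta^s$, and let $x'$ minimize $\varphi_u+\kappa|\cdot-x|$ on $B(x,\delta)$. Comparison with $x$ gives the distance estimate and $\varphi_u(x')<\kappa\delta$. By (3), $\sigma(g;x')\ge c\delta^s$, so $x'$ is regular.

Suppose that $\varphi_u(x')>0$. Since $x'$ is an interior minimizer, there is $\lambda\geqq0$ with $\sum\lambda_i=1$ and $|\lambda g'(x')|\le\kappa$, supported on the indices with $g_i(x')=\varphi_u(x')$. As $|\lambda|\ge1/\sqrt m$, we get

$$\sigma(g;x')\le\sqrt m\,\kappa+\kappa\delta<c\delta^s,$$

a contradiction. Hence $x'\in A(u)$. □

**Lemma 4.2.** *Let $u\in U$, $x^*\in\Omega$, $0<r\le1$ and $\delta=r/(4s+4)$. There is $\rho\in[2\delta,r-2\delta]$ such that every point of the sphere $|x-x^*|=\rho$ is at distance at least $2\delta$ from every point of $Z(u)$.*

**Proof.** Divide $(0,r)$ into $s+1$ open intervals of length $4\delta$. One of them contains none of the $s$ numbers $|z_j-x^*|$. Let $\rho$ be its midpoint. □

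We can now prove the multiplier rule. The objectives are not required to be generic.

**Theorem 4.3.** *Let $g$ be in general position. There is a constant $C$, depending only on $g$, $U$ and $\Omega$, with the following property. Let $u\in U$, $x^*\in A(u)\cap\Omega$ and $0<r\le1$. Let $f$ be $C^1$, with $|\nabla f_j|\le L$ on $B(x^*,r)$ for all $j$, where $L>0$. Suppose that $x^*$ is weakly efficient in $A(u)\cap B(x^*,r)$. Then some relaxed problem* (MOP$_{u,\varepsilon}$) *has a VKKTP $\bar x$, with multipliers $(\nu,\lambda)$ as in (1), such that*

$$|\bar x-x^*|\le r,\qquad 0\le\varepsilon\le Cr^{s+1},\qquad \sum_i\lambda_i\le CL\,r^{-s}.$$

**Proof.** Take $\delta$ and $\rho$ from Lemma 4.2, and put

$$\psi(x)=\max_j\,(f_j(x)-f_j(x^*)),\qquad T=\frac{Lr}{c_1\delta^{s+1}} .$$

On $B(x^*,r)$, the function $\psi$ is $L$-Lipschitz and is nonnegative at feasible points.

We show that $\psi+T\varphi_u\ge0$ on the sphere $|x-x^*|=\rho$. If $\varphi_u(x)\ge c_1\delta^{s+1}$, then $T\varphi_u(x)\ge Lr\ge-\psi(x)$. Otherwise Lemma 4.1 gives a feasible point $x'\in B(x^*,r)$, and

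$$\psi(x)\ge-L|x-x'|\ge-\frac{L\varphi_u(x)}{c_1\delta^s}\ge-T\varphi_u(x).$$

Since $\psi+T\varphi_u$ vanishes at $x^*$, it attains its minimum over $B(x^*,\rho)$ at an interior point $\bar x$, and the minimum is at most $0$. Put $\varepsilon=\varphi_u(\bar x)$. Then $\varepsilon\le Lr/T=c_1\delta^{s+1}$. The first-order condition for a sum of two maxima of $C^1$ functions gives (1) with $\sum\lambda_i\le T$. Finally, $T=(4s+4)^{s+1}c_1^{-1}Lr^{-s}$. □

**Definition 4.4.** A point $x^*\in A(u)$ is a *VKKTP of order $s$* if, for all small $r>0$, some relaxed problem (MOP$_{u,\varepsilon_r}$) has a VKKTP $x_r\in B(x^*,r)$ with multipliers $(\nu_r,\lambda_r)$, where $\varepsilon_r=O(r^{s+1})$ and $\lambda_r=O(r^{-s})$.

**Remark 4.5.** Let $q$ be the Taylor polynomial of $g(u,\cdot)$ of degree $s+1$ at such a point. Then $\lambda_r(g'(x_r)-q'(x_r))=O(r)$, and hence

$$\nu_rf'(x^*)+\lambda_rq'(x_r)\longrightarrow0 .$$

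This relation involves only $f'(x^*)$ and the derivatives of the constraints up to order $s+1$. For $s=1$, these are the data used in [11].

## 5. Examples

We first show that the number $s$ is optimal in each of its roles.

**Example 5.1.** Let $s\ge1$, $n=1$, and

$$f=-x,\qquad g_1=x^{s+1}+\sum_{i=0}^{s-1}u_ix^i,\qquad g_2=x^{2s+2}-1 .$$

Add small polynomials of degree at most $s+1$ to these functions so that $g$ is in general position. Then $f'<0$ on $[-2,2]$, and $\{g_2\le0\}$ is an interval close to $[-1,1]$. For suitable $u^*$ and $x^*$ near $0$ and $\alpha$ near $1$, we have

$$g_1(u^*,x)=\alpha(x-x^*)^{s+1}.$$

Thus $\sigma=O(|x-x^*|^s)$, so (3) cannot hold with fewer than $s$ factors.

The point $x^*$ minimizes $f$ on $A(u^*)$. At a VKKTP $\bar x\in B(x^*,r)$ of a relaxed problem, with $r$ small, we have $\lambda_2=0$ and $\lambda_1g_1'(\bar x)=-f'(\bar x)$. So $\lambda_1$ is at least a positive constant times $r^{-s}$.

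Both conclusions hold for an open set of families. Indeed, the map $(u,x)\mapsto(\partial_x^ig_1)_{i=0}^s$ has an invertible derivative at $(u^*,x^*)$. Every $C^{s+2}$-close family therefore has a member whose first constraint has a zero of order $s+1$ with positive leading coefficient. □

**Example 5.2.** Let $s\ge1$, $m=n=1$ and $g=\sum_{i<s}u_ix^i$. After any polynomial of degree less than $s$ is added, one member of the family is still identically zero. Hence the degree in Theorem 3.2(a) cannot be lowered. □

The next example is a convex problem to which the 2-regular theory does not apply.

**Example 5.3.** Let $f=(x_2,\,x_1+x_2)$ and

$$g_1=(x_1-1)^2+x_2^2-1-u,\qquad g_2=(x_1+1)^2+x_2^2-1.$$

For $u=0$ the only feasible point is $0$, and it is not a VKKTP. A 2-regular direction is tangent to the feasible set [12], so it would have to be $h=0$. But 2-regularity on $h=0$ requires a vector having negative product with both gradients $(-2,0)$ and $(2,0)$.

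Nevertheless, $0$ is a VKKTP of order $1$. One can take

$$x_r=(0,-r),\qquad\varepsilon_r=r^2,\qquad\nu_r=(1,0),\qquad\lambda_r=\Big(\frac1{4r},\frac1{4r}\Big).\qquad\square$$

## 6. Generalized convexity, characterization and stability of weakly efficient solutions

The points supplied by Theorem 4.3 satisfy the KKT equations exactly. For this reason, the generalized convexity of Definition 2.3 is enough to reverse the implication.

**Theorem 6.1.** *Let $g$ be in general position, and fix $u$. Suppose that* (MOP$_{u,\varepsilon}$) *is KKT-pseudoinvex for all small $\varepsilon\ge0$, as happens when the problem is convex. Then $x^*\in A(u)$ is weakly efficient if and only if it is a VKKTP of order $s$.*

**Proof.** Necessity follows from Theorem 4.3. Conversely, let $x_r$ be as in Definition 4.4, and suppose that $x\in A(u)$ satisfies $f(x)<f(x^*)$. Then $x$ is feasible for every relaxed problem, and $f(x)<f(x_r)$ for small $r$. This contradicts Theorem 2.4. □

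The remaining results use the uniformity in Theorem 3.2. We denote the Hausdorff distance by $d_H$.

**Theorem 6.2.** *Let $g$ be in general position, $U$ compact and $\Omega$ a closed ball. There is a constant $C$ such that:*

*(i) If $u\in U$, $\varepsilon>0$, and $W\subset\Omega$ is a connected set that meets $A(u)$ and on which $\varphi_u\le\varepsilon$, then*
$$\operatorname{dist}(x,A(u))\le C\varepsilon^{1/(s+1)}\qquad(x\in W).$$

*(ii) If $U$ is convex, $\emptyset\ne A(u)\subset\Omega$ for $u\in U$, and $A$ is $d_H$-continuous on $U$, then*
$$d_H(A(u),A(u'))\le C|u-u'|^{1/(s+1)}\qquad(u,u'\in U).$$

**Proof.** (i) Define $\delta$ by $c_1\delta^{s+1}=2\varepsilon$, and put $r=(4s+4)\delta$. If $r>1$, the distance is at most $r\operatorname{diam}\Omega$, as required.

If $r\le1$, take the sphere of Lemma 4.2 centred at $x$. If $W$ misses this sphere, it lies inside it, and so does one of the feasible points. If $W$ meets the sphere, Lemma 4.1 gives a feasible point within $\rho+\delta<r$ of $x$.

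(ii) Let $u\neq u'$, $u_t=(1-t)u+tu'$ and $x\in A(u)$. Let $L>0$ be a Lipschitz constant of $g$ with respect to $u$ on $U\times\Omega$, and put $\varepsilon=2L|u-u'|$. All the sets $A(u_t)$ lie in $O=\{y\in\Omega:\varphi_{u'}(y)<\varepsilon\}$.

Let $W$ be the component of $O$ containing $x$. It is both open and closed in $O$. By continuity of $A$, the set of $t\in[0,1]$ for which $A(u_t)$ meets $W$ is open and closed. It contains $0$, so it contains $1$. Apply (i) at $u'$, and then exchange $u$ and $u'$. □

From now on $f$ is smooth in $(u,x)$. We put $k=s+p$ and treat the objective levels $y\in\mathbb R^p$ as additional parameters:

$$G(u,y,x)=(f(u,x)-y,\ g(u,x)).$$

By Theorem 3.2(a), this $k$-parameter family is in general position after almost any polynomial of degree at most $k$ in $x$ is added to $(f,g)$.

**Theorem 6.3.** *Let $G$ be in general position, $U$ compact and $\Omega$ a closed ball. There is a constant $C$ with the following property. For every $u\in U$ and every weakly efficient solution $x^*\in\Omega$ of* (MOP$_u$)*, there are $k$ points such that, for all $\varepsilon>0$, the set*

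$$\{x\in\Omega:\ f_j(u,x)\le f_j(u,x^*)+\varepsilon,\ \ g_i(u,x)\le\varepsilon\ \text{ for all }i,j\}$$

*lies in the balls of radius $C\varepsilon^{1/(k+1)}$ about those points.*

**Proof.** We use the notation of Section 4 for the family $G$, with $y=f(u,x^*)$ ranging in a compact set. Define $\delta$ by $c_1\delta^{k+1}=2\varepsilon$. By enlarging $C$, we may assume $\delta\le1$.

Suppose that a point of the displayed set is at distance at least $2\delta$ from $Z(u,y)$. Lemma 4.1 then gives a regular point $x'$ with $G(u,y,x')\leqq0$. The active gradients at $x'$ are independent, so some nearby $x''$ satisfies $G(u,y,x'')<0$. This contradicts the weak efficiency of $x^*$. □

Finally, for $\theta=(u,y_2,\dots,y_p)$, consider the problem of the $\varepsilon$-constraint method:

$$\text{Min } f_1(u,x)\quad\text{s.t.}\quad x\in A(u),\quad f_j(u,x)\le y_j\quad(j=2,\dots,p).\tag{P$_\theta$}$$

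Its global solutions are weakly efficient, and every Pareto solution solves a problem of this form. These problems can be non-regular even when $g$ is regular.

**Theorem 6.4.** *Let $G$ be in general position, $\Theta\subset\mathbb R^{k-1}$ compact and convex, and $\Omega$ a closed ball. There is a constant $C$ such that every continuous map $x:\Theta\to\Omega$ for which $x(\theta)$ is a global solution of* (P$_\theta$) *satisfies*

$$|x(\theta)-x(\theta')|\le C|\theta-\theta'|^{1/(s+p)}\qquad(\theta,\theta'\in\Theta).$$

**Proof.** Write the parameters of $G$ as $(\theta,y_1)$. Let $y_1$ range over a compact interval containing the values of $f_1$ for $\theta\in\Theta$ and $x\in\Omega$. Let $c$ be the corresponding constant in (2). Let $L$ bound the derivatives with respect to $\theta$ of $G$ and of the matrix $[\,G'\mid\operatorname{diag}G\,]$.

Put $\delta=|\theta-\theta'|$, $\theta_t=(1-t)\theta+t\theta'$ and $x_t=x(\theta_t)$. The optimal value $v_t$ is continuous in $t$. Let $\Lambda_t$ be the set of unit vectors $\ell\geqq0$ satisfying

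$$\ell\,[\,G'\mid\operatorname{diag}G\,]=0\quad\text{at }(\theta_t,v_t,x_t).$$

It is nonempty by the Fritz John theorem, and its graph is compact. Hence $\omega(t)=\min\{\ell_1:\ell\in\Lambda_t\}$ is lower semicontinuous.

*Step 1.* We show that, for every closed interval $I\subset[0,1]$,

$$\Big(\min_I\omega\Big)\,|v_t-v_{t'}|\le L\delta\qquad(t,t'\in I).\tag{5}$$

We may assume that $\omega_0=\min_I\omega>0$. Fix $T>L\delta/\omega_0$, $t\in I$ and a sign $e=\pm1$. Put $b=e\,D_\theta G\,(\theta'-\theta)$, so that $|b|\le L\delta$. Consider the following system in $d\in\mathbb R^n$, with data evaluated at $(\theta_t,v_t,x_t)$:

$$\nabla G_1d+b_1<T,\qquad \nabla G_id+b_i<0\quad(i>1,\ G_i=0).$$

If it had no solution, Motzkin's theorem would give $\ell\in\Lambda_t$ with $\ell b\ge T\ell_1>L\delta$, which is impossible.

So a solution $d$ exists. For small $\tau>0$ with $t+e\tau\in I$, the point $x_t+\tau d$ is feasible at the parameter $\theta_{t+e\tau}$, and $v_{t+e\tau}\le v_t+T\tau$. A continuous function with these one-sided estimates is $T$-Lipschitz on $I$. Letting $T$ decrease to $L\delta/\omega_0$ proves (5).

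*Step 2.* Let $R$ be the diameter of the path $x_t$. We may assume $R>0$, and we put $r=2^{-k-2}R$. We construct closed intervals $[0,1]=I_0\supset\dots\supset I_k$ and minimizers $t_j$ of $\omega$ on $I_j$ with two properties:

- the path over $I_j$ has diameter $R_j\ge2^{-j}R-2r$;
- $|x_t-x_{t_j}|\ge r$ for all $t\in I_{j+1}$, when $j<k$.

Given $I_j$ with $j<k$, choose $t_j$. Since $R_j\ge6r$, some $t'\in I_j$ satisfies $|x_{t'}-x_{t_j}|\ge R_j/2>r$. Move from $t'$ towards $t_j$ until the distance to $x_{t_j}$ first equals $r$. Let $I_{j+1}$ be the interval traversed. Then $R_{j+1}\ge R_j/2-r$, as required.

The $k+1$ points $x_{t_0},\dots,x_{t_k}$ are thus at mutual distances at least $r$.

*Step 3.* Put $y_1=v_{t_k}$. For each $j$, choose $\ell\in\Lambda_{t_j}$ with $\ell_1=\omega(t_j)$. Changing the parameters from $(\theta_{t_j},v_{t_j})$ to $(\theta,y_1)$ gives

$$\sigma(G(\theta,y_1,\cdot);x_{t_j})\le L\delta+\omega(t_j)\,|v_{t_j}-v_{t_k}|\le2L\delta,$$

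where we used (5) on $I_j$. Inequality (2) for the $k$-parameter family $G$ now yields $c\,r^k\le2L\delta$. Therefore

$$|x(\theta)-x(\theta')|\le R\le2^{k+2}(2L\delta/c)^{1/k}.\qquad\square$$

**Example 6.5.** In Example 5.1, choose the perturbation so that $G$ is also in general position. Decrease the coordinate $u_0^*$ by a small $t\ge0$. The feasible set is an interval that varies continuously with $t$. Its right endpoint $x^*+(t/\alpha)^{1/(s+1)}$ is the unique solution. So the exponents in Theorem 6.2, and in Theorem 6.4 for $p=1$, are optimal. □

The last example shows that estimates for individual members of a family do not give the uniform results.

**Example 6.6.** Let

$$g(u,x)=(x_2^2-ux_1)^2+x_1^4-u^{40},\qquad 0\le u\le1,$$

and let $\Omega$ be any ball about the origin of $\mathbb R^2$. For $u=0$ we have $\sigma\ge c|x|^3$. For $u>0$, the only critical point is the origin and $g(u,0)\ne0$, so every point is regular. Each member therefore satisfies (3) with three factors and its own constant.

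However, $A(u)\subset B(0,2u^5)$. On the arc $x_1=x_2^2/u$, $0\le x_2\le u^2$, which starts at a feasible point, we have $\varphi_u\le u^{12}$. For small $u$, its other end is at distance at least $u^2/2$ from $A(u)$. The proof of Theorem 6.2(i) uses only (3), so a common constant for three factors would give $u^2/2\le Cu^3$. This is false as $u\to0$. □

## 7. Conclusions

For generic smooth families, the number of parameters controls the failure of regularity, whatever the number of variables and constraints. Theorem 3.2 expresses this in a single inequality, valid uniformly on compact sets. For $s=0$ it reduces to the generic regularity of constraints in [20].

The inequality gives a multiplier rule with nonzero objective multipliers at every weakly efficient solution. The rule needs no 2-regular direction, and its multipliers have the optimal growth $r^{-s}$. It is sufficient when the relaxed problems are KKT-pseudoinvex. The same theorem upgrades continuity of feasible sets, and of solution selections when the objectives are also generic, to Hölder continuity.

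The constants depend on the family and have not been estimated. We have not proved that the exponent in Theorem 6.3 is optimal, nor that the one in Theorem 6.4 is optimal when $p>1$.
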